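# Maximum Flows in Expected Linear Time for Two Classes of Random-Field Grids: the Effect of Normalizing Capacities on All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ground states of the random-field Ising model are minimum cuts in grids whose vertices are joined to the source or the sink by arcs of random capacity. In three dimensions, weak fields leave long-range order intact, and local shrinking rules have almost no effect. We show that in every dimension $d\ge3$ an exact maximum flow can nevertheless be computed with $O(n)$ arithmetic operations in expectation, for two classes of instances on $n$ vertices. The first consists of nearest-neighbour grids with sufficiently weak i.i.d. symmetric fields that are nonzero with probability at least $1/2$. It includes Gaussian fields of small variance. The second consists of periodic unit-capacity grids with a fixed, sufficiently large neighbourhood and fields $\pm\eta$. Here we cover every $\eta$ outside a window around the phase transition, whose relative width tends to zero as the neighbourhood grows. The main ingredient is a capacity normalization for vertex sets. After it has been applied on all scales, an explicit initial flow needs only local corrections.

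*Keywords:* maximum flow, minimum cut, capacity normalization, random-field Ising model, average-case analysis

## 1. Introduction

Computing maximum flows is a basic task in combinatorial optimization. In statistical physics it is the standard way to find ground states of the random-field Ising model (RFIM). The instances have millions of vertices, so one would like the work per vertex to stay bounded.

We first formulate the problem. Let $d\ge3$, $\Lambda=\{0,\dots,L-1\}^d$ and $n=L^d$, with free or periodic boundary. Distances and diameters refer to the maximum norm. The undirected *base graph* contains all nearest-neighbour edges, called *unit edges*, and possibly further edges of length at most $R$. Its capacities $c_e$ are arbitrary fixed numbers in $[1,b]$. A *field* $h:\Lambda\to\mathbb R$ specifies the terminal arcs. A vertex $x$ is joined to the source $s$ with capacity $h(x)$ if $h(x)>0$, and to the sink $t$ with capacity $-h(x)$ if $h(x)<0$.

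For an antisymmetric function $f$ on the base edges, put $\operatorname{div}f(x)=\sum_yf(x,y)$. It describes a feasible $s$-$t$ flow if $|f|\le c$ and each $\operatorname{div}f(x)$ lies between $0$ and $h(x)$. Let $\partial A$ denote the base edges leaving $A\subseteq\Lambda$. By the max-flow min-cut theorem, the maximum flow value is
$$\sum_x\max(-h(x),0)+\min_{A\subseteq\Lambda}\big(h(A)+c(\partial A)\big).\tag{1}$$
We count exact arithmetic operations and comparisons. A minimum cut is obtained from a maximum flow by one graph search.

The push-relabel method solves any instance with $O(n^3)$ operations [8]. On three-dimensional RFIM instances near the transition, running times of about $n^{1.3}$ have been measured [12]. For networks with $m$ arcs and polynomially bounded integer capacities, Chen et al. [4] achieved time $m^{1+o(1)}$. A recent preprint [14] improves this to $m\log^{O(1)}n$ in expectation.

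Liers and Pardella [11] proposed to exploit the structure of RFIM instances by lowering unusable capacities, shrinking vertex sets, and starting from a locally computed flow. Their reductions are substantial for strong fields. For undirected three-dimensional instances of variance one, they report a reduction of $0.00\%$. Weak fields indeed present an obstacle to local methods. The ground state has long-range order [3, 5, 9], so the side of the cut on which a typical vertex lies is not determined by its neighbourhood.

In this work we obtain expected linear time in spite of this obstacle. Theorem 4 gives a general criterion: it suffices that some local rule routes nearly all of the field while leaving spare capacity on every edge. We then treat two classes.

**(weak)** Nearest-neighbour grids with i.i.d. symmetric fields satisfying $\mathbb P(|h|>\varepsilon)\le\varepsilon$ and $\mathbb P(h=0)\le1/2$, where $\varepsilon=\varepsilon(d,b)>0$. No moment condition is needed (Corollary 9).

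**(wide)** Periodic unit-capacity grids in which each vertex is joined to all $N=(2R+1)^d-1$ vertices within distance $R$, with independent fair fields $\pm\eta$. We need $|2\eta/N-1|\ge\delta$ and a fixed $R\ge R_0(d,\delta)$. The excluded window separates the ordered from the disordered phase (Theorem 10).

To our knowledge, no linear bound was known for RFIM instances with long-range order. Our constants are very large, and the results are theoretical. In particular, we do not reach the variance-one instances of [11].

Several ingredients have precedents. Our normalization extends that of [11] from single vertices to sets. It is related to partial optimality by auxiliary problems [10]. The initial flow is a dyadic transport of the kind used by Ajtai, Komlós and Tusnády [2]. Treating rare defects scale by scale, while preserving the symmetry of the fields, follows the proofs of long-range order in [3, 9]; see also [6]. We use no result of these papers. Our contribution is to combine these ideas into an exact flow algorithm whose total work over all scales is linear.

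Section 2 introduces the preprocessing and Section 3 the initial flow. The algorithm is analysed in Section 4 and applied in Section 5. Section 6 concludes.

## 2. Preprocessing Random-Field Instances

### 2.1. Capacity Normalization for Vertex Sets

For $U\subseteq\Lambda$ define the *violations*
$$v_U^\pm(h)=\max_{A\subseteq U}\big(\pm h(A)-c(\partial A)\big)\ge0,\qquad v_U=\max(v_U^+,v_U^-).$$
A set $W\ne\Lambda$ is *normalized* in two steps.

**(source step)** Temporarily delete the terminal arcs outside $W$ and shrink $\Lambda\setminus W$ into $t$. Compute a maximum flow. Lower the capacity of each source arc in $W$ to the flow that it carries.

**(sink step)** Do the same with the roles of $s$ and $t$ exchanged.

We want the result to be an odd function of $h$. We therefore multiply the field in $W$ by the sign of its first nonzero entry, apply the two steps with a fixed deterministic flow algorithm, and multiply back.

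**Lemma 1.** *Let $h'$ arise from $h$ by normalizing $W$.*

*(a) Each $h'(x)$ lies between $0$ and $h(x)$, and the maximum flow value is unchanged.*

*(b) We have $v_W(h')=0$, and $v_U(h')\le v_U(h)$ for every $U\subseteq\Lambda$.*

*(c) We have $\|h-h'\|_1\le2v_W(h)$.*

PROOF (LEMMA 1). Consider the source step alone, with maximum flow $f$ and resulting field $h'\le h$. On $W$ we have $h'\le\operatorname{div}f$, so $v_W^+(h')=0$.

Let $T\subseteq W$ be the set of vertices reachable from $s$ in the residual graph. Then $h'=h$ outside $T$ and $h'=\operatorname{div}f$ on $T$. Moreover, $f$ saturates $\partial T$ outwards. Hence
$$\|h-h'\|_1=h(T)-c(\partial T)\le v_W^+(h).$$
Write $c(X,Y)$ for the capacity between $X$ and $Y$. Every $A\subseteq\Lambda$ satisfies
$$h'(A\cap T)\ge c(A\cap T,\Lambda\setminus T)-c(A\cap T,T\setminus A).$$
Adding $h(A\setminus T)+c(\partial A)$ gives
$$h'(A)+c(\partial A)\ge h(A\setminus T)+c(\partial(A\setminus T)).$$
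Together with $h'\le h$, this shows that (1) is unchanged and that neither $v_U^+$ nor $v_U^-$ increases. The sink step is symmetric, and the lemma follows. □

By (b), normalizing one set never spoils another, even if they overlap.

### 2.2. Pieces of a Cut

Call two edges *linked* if they have endpoints at distance at most $R$. *Connected* edge sets are defined through this relation. The connected components of $\partial A$ are its *pieces*. The next lemma is a standard cycle-space argument, as in [13]. We write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^\Lambda$ and assume $R\le L/40$.

**Lemma 2.** *Let $\Gamma$ be a piece of $\partial A$ with diameter at most $L/4$ and bounding box $B$. There is an integer function $u_\Gamma$, vanishing outside $B$, whose differences agree with those of $\mathbf 1_A$ on $\Gamma$ and vanish on all other edges. Moreover:*

*(a) The flux of any $f$ out of $A$ through $\Gamma$ is $\langle\operatorname{div}f,u_\Gamma\rangle$.*

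*(b) We have $\|u_\Gamma\|_1\le(1+\operatorname{diam}\Gamma)|\Gamma|$.*

*(c) If $v_B(h)=0$, then $|\langle h,u_\Gamma\rangle|\le c(\Gamma)$.*

PROOF (LEMMA 2). On a cycle of diameter at most $R$, either all or none of the edges from $\partial A$ belong to $\Gamma$. So the prescribed differences sum to zero around it. Such cycles generate all cycles in the $R$-neighbourhood $B'$ of $B$: take the unit squares, and each longer edge together with a monotone path of unit edges. Hence $u_\Gamma$ exists on $B'$. It is constant on the connected set $B'\setminus B$. We make this constant zero and extend by zero.

Part (a) is summation by parts. For (b), on each line in the first coordinate direction $|u_\Gamma|$ is at most the number of unit edges of $\Gamma$ on that line. For (c), sum $|h(S)|\le c(\partial S)$ over the level sets $S=\{u_\Gamma\ge j\}$ and $S=\{u_\Gamma\le-j\}$ with $j\ge1$. □

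## 3. A Good Initial Flow

A *scale* is a power of two $m\le L$. Cut $\{0,\dots,L-1\}$ into intervals of length $m$, joining any remainder to the last one. Products of these intervals are the *blocks* of scale $m$. Their sides lie in $[m,2m)$, the partitions are nested, and the largest scale has the single block $\Lambda$. For $\varphi:\Lambda\to\mathbb R$, let $[\varphi]_m$ be the function of block averages.

Inside each block of scale $2m$ we route $[\varphi]_m$ to its average, one direction at a time. Let $\varphi_i$ be $[\varphi]_m$ averaged over the first $i$ coordinates of this block. Define $F_m\varphi(x,x+e_i)$ as the sum of $\varphi_{i-1}-\varphi_i$ along the line in direction $i$, from the start of the block up to $x$. On all edges other than unit edges inside a block, $F_m\varphi$ is zero. Then
$$\operatorname{div}F_m\varphi=[\varphi]_m-[\varphi]_{2m},\qquad |F_m\varphi|\le8m\max|[\varphi]_m|,\tag{2}$$
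where the maximum is over the block in question. Put $F_{<\ell}=\sum_{m<\ell}F_m$, and let $F$ be the sum over all scales below the largest. Constants $C_d$ depend only on $d$.

**Lemma 3.**

*(a) $F\varphi$ can be computed with $O(n)$ operations. If $\varphi(\Lambda)=0$, then $\operatorname{div}F\varphi=\varphi$.*

*(b) Let $Q$ be a block of scale $\ell$ with $\sum_Q|\varphi|\le M$, where $M\ge1$. On $Q$, the function $F_{<\ell}\varphi$ is the sum of a part bounded by $C_d/M$ on each edge and a part of $\ell_1$-norm at most $C_dM^2$.*

*(c) A connected edge set $\Gamma$ of diameter at least $m$ meets at most $C_dR|\Gamma|/m$ blocks of scale $m$.*

PROOF (LEMMA 3). (a) There are $O(n)$ blocks, and their averages are computed bottom-up. On a block of scale $m$, the value $F_m\varphi(x,x+e_i)$ is an affine function of $x_i$. We accumulate its two coefficients top-down. The divergences telescope.

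(b) By (2), on $Q$ we have $|F_m\varphi|\le8Mm^{1-d}$ and $\|F_m\varphi\|_1\le C_dmM$. Sum the first bound over $m>M$, using $d\ge3$, and the second over $m\le M$.

(c) A walk around a spanning tree of $\Gamma$ has length $O(R|\Gamma|)$, and this length is at least $m$. Each stretch of length $m$ meets at most $C_d$ blocks. □

One cannot simply apply $F$ to the centred field and repair the overloaded edges. Supply that is trapped behind a small cut would be promised to distant sinks. The normalization removes such supply first.

## 4. Hybrid Maximum Flow Algorithm

Let $0<\tau\le1$, let $a\ge2$, and let $\ell$ be a power of two. A *local start* is a rule that computes, with $O(n)$ operations, an antisymmetric function $g$ with the following properties:

- $|g|\le(1-\tau)c$;
- each $g(e)$ is an odd function of the fields within distance $3\ell$ of $e$;
- every vertex $x$ satisfies, with probability at least $1-\ell^{-a}$,
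$$|h(x)-\operatorname{div}g(x)|\le\ell^{-5/4}.\tag{3}$$

**Theorem 4.** *For every $d\ge3$ there is $a=a(d)$ with the following property. Fix $R$, $b$, $\tau$, a power of two $\ell\ge(2Rb/\tau)^a$, and a symmetric law with $\mathbb P(h=0)\le1/2$. Consider instances with i.i.d. fields of this law for which a local start is given. Then Algorithm 1 below always returns a maximum flow, and it uses $O(n)$ operations in expectation.*

In this section, $C$ denotes quantities bounded by a power of $2Rb/\tau$ whose exponent depends only on $d$. By taking $a$ large, we may assume that $\ell$ is large and that each such $C$ is at most $\ell^{1/100}$. All auxiliary maximum flows are computed in cubic time.

### 4.1. The Normalization Phase

Put $\ell_0=\ell$ and $\ell_{k+1}=\ell_k^{4d+11}$. Let $K$ be maximal with $\ell_K\le L/20$. Instances with $L<20\ell_1$ have bounded size and are solved directly, so we assume $K\ge1$.

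Blocks of scale $\ell_k$ are called *$k$-cells*. Two $k$-cells are one *step* apart if they touch, possibly at a corner. The *window* of a cell is the union of the cells within one step of it. Every box of diameter less than $\ell_k$ lies in a window of level $k$. On each level we fix a colouring of the windows with $5^d$ colours such that windows of equal colour are disjoint. They are processed colour by colour.

Let $h^k$ be the field after level $k$, and put $r^k=h^k-\operatorname{div}g$. Cells are classified as *good* or *bad* below. Let $\tilde r^k$ equal $r^k$ on good $k$-cells and zero on bad ones.

**(level 0)** Normalize all windows. A $0$-cell is good if (3) holds for the original field throughout the cells within two steps.

**(level $k+1$)** A $(k+1)$-cell is *regular* if it contains at most $\ell_k$ bad $k$-cells and all its blocks of scale $m\ge\ell_k^{9/8}$ satisfy
$$|[\tilde r^k]_m|\le m^{-5/4}.\tag{4}$$
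It is *quiet* if it is regular and contains no bad $k$-cell. For each $(k+1)$-cell $Q$:

- normalize the window of $Q$, unless all cells within two steps are quiet;
- call $Q$ good if all cells within three steps are regular;
- *mark* the vertices of $Q$ if some cell within four steps is not quiet.

A *cluster* is a component of the marked vertices, where vertices at distance at most $R$ count as adjacent. Let $E^*$ be the set of edges with both endpoints marked.

**Algorithm 1: Hybrid maximum flow algorithm**

1. Compute $g$ and carry out levels $0,\dots,K$.
2. Test that all $K$-cells are good, and that (4) holds with $k=K$ for all blocks of $\Lambda$ of scale at least $\ell_K^{9/8}$.
3. Assume $h^K(\Lambda)\ge0$; otherwise exchange sources and sinks. Multiply the source capacities of all unmarked vertices by a common factor $1-\lambda$, so that the resulting field $\psi$ has sum zero. Test that this is possible with $0\le\lambda\le L^{-11/10}$.
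4. If a test fails, solve the instance from scratch and stop.
5. Put $f=g+F(\psi-\operatorname{div}g)$.
6. In each cluster, replace $f$ on $E^*$ by a function with the same divergence that respects the capacities. Return the result.

### 4.2. Correctness

Nothing in this subsection is probabilistic. Put $\gamma_0=\ell^{-1/10}$ and $\gamma_{k+1}=\gamma_k+\ell_k^{-1/10}$. Then $\gamma_k\le3\ell^{-1/10}\le\tau/10$.

**Lemma 5.** *For $0\le k\le K$ the following hold.*

*(a) Every window $W$ of level $k$ has $v_W(h^k)=0$.*

*(b) On good $k$-cells, $|[r^k]_{\ell_k}|\le2\ell_k^{-5/4}$.*

*(c) Every connected edge set $\Gamma$ of diameter at least $\ell_k$ satisfies*
$$\sum_{e\in\Gamma}|F_{<\ell_k}\tilde r^k(e)|\le\gamma_k|\Gamma|.$$
*For $k=0$ this holds for all edge sets.*

PROOF (LEMMA 5). For $k=0$, part (a) follows from Lemma 1(b). Suppose that (3) holds throughout a window $W$. Every $A\subseteq W$ has $|A|\le4\ell|\partial A|$, as one sees along lines in one direction. Thus
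$$|h(A)|\le(1-\tau)c(\partial A)+4\ell^{-1/4}|\partial A|\le c(\partial A).$$
By Lemma 1(b) and (c), normalizing $W$ changes nothing. Hence $h^0=h$ on good cells. Now (3) and (2) give (b) and (c).

Assume the lemma for $k$. Part (a), applied to single vertices, gives $|h^k|,|r^k|\le C$. In a regular $(k+1)$-cell we have
$$|[\tilde r^k]_m|\le2m^{-10/9}\quad(\ell_k\le m\le\ell_{k+1}),\qquad \sum_{\ell_k\le m<\ell_{k+1}}|F_m\tilde r^k|\le C\ell_k^{-1/9}.\tag{5}$$
The first bound follows from (b) for $m<\ell_k^{9/8}$ and from (4) otherwise. The second then follows from (2). In such a cell, $r^k-\tilde r^k$ has $\ell_1$-norm at most $\ell_k^{d+2}$. Consequently $|[r^k]_{\ell_{k+1}}|\le2\ell_{k+1}^{-5/4}$ there.

*Claim. Let $W$ be the window of a $(k+1)$-cell. If all cells within two steps are regular, then $v_W(h^k)\le C\ell_k^{2d+4}$. If they are all quiet, then $v_W(h^k)=0$.*

Let $A\subseteq W$. Then $\mathbf 1_A=\sum_\Gamma u_\Gamma$, the sum being over the pieces of $\partial A$. If $\Gamma$ has diameter less than $\ell_k$, then $|\langle h^k,u_\Gamma\rangle|\le c(\Gamma)$ by (a) and Lemma 2(c). For the other pieces write
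$$h^k=\operatorname{div}\big(g+F_{<\ell_{k+1}}\tilde r^k+F_{<\ell_{k+1}}(r^k-\tilde r^k)\big)+[r^k]_{\ell_{k+1}}.$$
By Lemma 2(a), the first three terms contribute their fluxes through $\Gamma$. We bound the second by (c) and (5), and the third by Lemma 3(b) with $M=\ell_k^{d+2}$. The last term is bounded by Lemma 2(b). This gives
$$|\langle h^k,u_\Gamma\rangle|\le(1-\tau)c(\Gamma)+(\gamma_k+C\ell_k^{-1/9})|\Gamma|+Z_\Gamma\le c(\Gamma)+Z_\Gamma,$$
where $Z_\Gamma$ comes from the $\ell_1$-bounded part in Lemma 3(b). The pieces are disjoint, so $\sum_\Gamma Z_\Gamma\le C\ell_k^{2d+4}$. In the quiet case $r^k=\tilde r^k$ on these cells, and all $Z_\Gamma$ vanish. Summing over the pieces proves the claim.

Thus a skipped window has no violation, and (a) for $k+1$ follows from Lemma 1(b).

If $Q$ is a good $(k+1)$-cell, the claim applies to every window containing $Q$. By Lemma 1(b) and (c),
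$$\sum_Q|r^{k+1}-\tilde r^k|\le\ell_k^{d+2}+C\ell_k^{2d+4}\le M:=\ell_k^{2d+5}.$$
Together with (4), this proves (b).

The function $F_{<\ell_{k+1}}\tilde r^{k+1}$ vanishes outside the good $(k+1)$-cells. Inside them it equals $F_{<\ell_{k+1}}\tilde r^k+F_{<\ell_{k+1}}(r^{k+1}-\tilde r^k)$. Let $\Gamma$ be connected, of diameter at least $\ell_{k+1}$. By (c) for $k$, by (5), and by Lemma 3(b) and (c), the sum to be estimated is at most
$$\Big(\gamma_k+C\ell_k^{-1/9}+\frac CM+\frac{CM^2}{\ell_{k+1}}\Big)|\Gamma|\le\gamma_{k+1}|\Gamma|.\qquad□$$

**Lemma 6.** *If both tests succeed, then step 6 can be carried out with one maximum flow computation per cluster, and it returns a maximum flow of the original instance.*

PROOF (LEMMA 6). Call a connected edge set $\Gamma$ *heavy* if $\sum_\Gamma|f-g|>\tau|\Gamma|/2$. We first show that a heavy set has diameter less than $\ell_K$ and that its whole bounding box is marked.

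By step 3 and (2), the function $f-g$ differs from $Fr^K$ by at most $CL^{-1/10}$ on each edge. By step 2, $r^K=\tilde r^K$, and the bounds in (5) hold with $k=K$ for all scales $m\ge\ell_K$.

Given $\Gamma$, take the largest $k\le K$ such that $k=0$ or $\operatorname{diam}\Gamma\ge\ell_k$. Suppose that, for each $j$ with $k<j\le K$, all $j$-cells within three steps of a $j$-cell meeting $\Gamma$ are quiet. Then no window of level $j$ that contains a $j$-cell meeting $\Gamma$ was normalized. As the cells are nested, $r^K=\tilde r^{j-1}$ on each such $j$-cell. Lemma 5(c) and (5) give
$$\sum_\Gamma|f-g|\le\Big(\gamma_k+C\sum_{j\ge k}\ell_j^{-1/9}+CL^{-1/10}\Big)|\Gamma|\le\frac\tau2|\Gamma|.$$
For a heavy $\Gamma$, the supposition therefore fails at some level $j>k$. Since $\operatorname{diam}\Gamma<\ell_j$, its bounding box lies within four steps of a $j$-cell that is not quiet. So the box is marked.

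In particular, no single edge outside $E^*$ is heavy. Hence $|f|<c$ outside $E^*$.

By Gale's theorem [7], a function is the divergence of a flow within the capacities of an undirected graph if and only if, on every vertex set, its sum is at most the boundary capacity in absolute value. In that case one maximum flow computation finds such a flow. So we must show, for each $A$, that the flux of $f$ through $\partial A\cap E^*$ is at most $c(\partial A\cap E^*)$ in absolute value. We treat each piece $\Gamma$ of $\partial A$ separately.

- Suppose $\Gamma$ is heavy. Then $\Gamma\subseteq E^*$, and $\operatorname{div}f=\psi=h^K$ on its bounding box. The flux is at most $c(\Gamma)$ by Lemma 2 and Lemma 5(a).
- Suppose $\Gamma\subseteq E^*$ is not heavy. The flux is at most $(1-\tau)c(\Gamma)+\tau|\Gamma|/2\le c(\Gamma)$.
- Suppose $\Gamma\not\subseteq E^*$. Each component $\Gamma'$ of $\Gamma\cap E^*$ is linked to an edge $e\notin E^*$, so $\Gamma'\cup\{e\}$ is not heavy. Hence $\sum_{\Gamma'}|f-g|\le\tau|\Gamma'|$, and the flux through $\Gamma'$ is at most $c(\Gamma')$.

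The output thus respects the capacities and has divergence $\psi$. It is feasible for $h^K$ and saturates all sink arcs of $h^K$, so it is maximum for $h^K$. By Lemma 1(a), it is feasible and maximum for $h$. □

### 4.3. Running Time

Let $D(x)$ be the diameter of the cluster of $x$, with $D(x)=0$ if $x$ is unmarked.

**Lemma 7.**

*(a) For $1\le k\le K$, a $k$-cell fails to be quiet with probability at most $\ell_k^{-18d}$.*

*(b) Every vertex satisfies $\mathbb E\,D(x)^{2d}\le\ell^{-2}$.*

*(c) The probability that a test fails is $O(n^{-3})$.*

PROOF (LEMMA 7). By induction, all data of a $k$-cell are determined by the fields within distance $C_d\ell_k$. The $k$-cells can therefore be split into $C_d$ classes, each consisting of independent cells. The functions $h^k$ and $r^k$ are odd in $h$, and the classification of cells is even. Hence $\mathbb E\,\tilde r^k(x)=0$ for all $x$.

(a) We show inductively that a $k$-cell is bad with probability at most $\ell_{k+1}^{-20d}$. For $k=0$ the probability is at most $C_d\ell^{d-a}$, which suffices for large $a$.

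A block of scale $m\ge\ell_k^{9/8}$ consists of at least $(m/\ell_k)^d$ cells of comparable size. By Lemma 5(b) and Hoeffding's inequality in each class, it violates (4) with probability at most
$$C\exp\big(-(m/\ell_k)^{d-5/2}/C\big)\le C\exp\big(-\ell_k^{1/16}/C\big).\tag{6}$$
If a $(k+1)$-cell contains more than $\ell_k$ bad cells, at least $\ell_k/C$ of them lie in one class. This has probability at most $C(C\ell_{k+1}^{-19d})^{\ell_k/C}$. So a $(k+1)$-cell is irregular with probability at most $\exp(-\ell_k^{1/20})$. It is then bad with probability at most $7^d\exp(-\ell_k^{1/20})\le\ell_{k+2}^{-20d}$. This completes the induction, and a union bound over subcells gives (a).

(b) To each $k$-cell $Q$ attach a ball of radius $C_d\ell_k$. We choose it to contain the fields that decide whether $Q$ is quiet, and the $R$-neighbourhood of all cells within four steps of $Q$. Among the balls of non-quiet cells of all levels, select a disjoint family greedily, largest first. The tripled selected balls cover all the balls of non-quiet cells.

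If $x$ is marked, there is therefore a sequence of distinct selected cells, of levels $k_1,\dots,k_j$, with the following properties. The first tripled ball contains $x$, consecutive tripled balls meet, and
$$D(x)\le\sum_iC\ell_{k_i}\le\prod_iC\ell_{k_i}.$$
Given the levels, there are at most $C$ choices for the first cell and at most $C\ell_{k_i}^d$ choices for the successor of the $i$-th. Cells with disjoint balls are non-quiet independently. By (a),
$$\mathbb E\,D(x)^{2d}\le\sum_{j\ge1}\Big(\sum_{k\ge1}C\ell_k^{3d}\,\ell_k^{-18d}\Big)^j\le\ell^{-2}.$$

(c) We may assume that $L$ is large. Since $L<20\ell_{K+1}$, the bound on bad cells and (6) show that step 2 fails with probability $O(n^{-3})$. If it succeeds, then
$$|h^K(\Lambda)|=|r^K(\Lambda)|\le5nL^{-10/9}.$$

On levels with $\ell_k>\sqrt L$, all cells are quiet except with probability $O(n^{-3})$, by (a). On each other level $k\ge1$, Hoeffding's inequality shows that the fraction of non-quiet cells is at most $2\ell_k^{-1/4}$, except with probability $Ce^{-L/C}$. In that case at most $n/20$ vertices are marked.

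Choose $\theta>0$ with $\mathbb P(h\ge\theta)\ge1/5$. Except with exponentially small probability, at least $3n/20$ vertices have $h\ge\theta$, and as many have $h\le-\theta$. Unmarked vertices keep their original field. So their source capacities, and likewise their sink capacities, sum to at least $\theta n/10$. Hence $\lambda\le50L^{-10/9}/\theta\le L^{-11/10}$. □

PROOF (THEOREM 4). Correctness is Lemma 6. The local start, level 0, and steps 3 and 5 take $O(n)$ operations.

We maintain the sums of $r^k$ over the $k$-cells, and update them only inside normalized windows. Classifying the $(k+1)$-cells then takes $O(n/\ell_k^d)$ operations, as does step 2 for $k=K$. By Lemma 7(a), normalizing and marking on level $k\ge1$ costs
$$O\big(n\ell_k^{-d}\cdot\ell_k^{-18d}\cdot\ell_k^{3d}\big)$$
in expectation. Both bounds sum to $O(n)$.

Step 6 is cubic in the size of each cluster, so it costs $O(\sum_xD(x)^{2d})$. By Lemma 7(b) this is $O(n)$ in expectation. By Lemma 7(c), step 4 contributes $O(1)$. □

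The instances covered by Theorem 4 have long-range order. For weak Gaussian fields this phenomenon is due to Imbrie [9].

**Corollary 8.** *Under the assumptions of Theorem 4 and for large $L$, two given vertices $x,y$ are separated by some minimum cut with probability at most $1/\ell$.*

PROOF (COROLLARY 8). Suppose that the tests succeed and that all clusters have diameter at most $L/4$. Edges outside $E^*$ are unsaturated, so each piece of a minimum cut $\partial A$ lies in a cluster. The function $\mathbf 1_A-\sum_\Gamma u_\Gamma$ is constant. If $A$ separates $x$ and $y$, one of them therefore lies within distance $D(z)$ of a marked vertex $z$. By Lemma 7(b), Markov's inequality and summation over $z$, this has probability at most $C_d\ell^{-2}$. The same bound holds for the existence of a larger cluster. Lemma 7(c) completes the proof. □

## 5. Results for Random-Field Instances

### 5.1. Weak Disorder

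**Corollary 9.** *For $d\ge3$ and $b\ge1$ there is $\varepsilon>0$ with the following property. Fix a symmetric law with $\mathbb P(|h|>\varepsilon)\le\varepsilon$ and $\mathbb P(h=0)\le1/2$. On nearest-neighbour grids with capacities in $[1,b]$ and i.i.d. fields of this law, a maximum flow is computed with $O(n)$ operations in expectation.*

PROOF (COROLLARY 9). Apply Theorem 4 with $R=\tau=1$, $g=0$ and $\varepsilon=\ell^{-a}$. □

### 5.2. Wide Neighbourhoods

Consider the class (wide) from the introduction. Mean-field theory places its transition at $\eta=N/2$ [1].

**Theorem 10.** *For $d\ge3$ and $0<\delta<1$ there is $R_0$ with the following property. Fix $R\ge R_0$ and $\eta>0$ with $|2\eta/N-1|\ge\delta$. Then a maximum flow in the class (wide) is computed with $O(n)$ operations in expectation. Moreover, for large $L$, each of the following holds with probability at least $1-\delta$.*

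*(ordered) If $\eta\le(1-\delta)N/2$, two given vertices lie on the same side of every minimum cut.*

*(disordered) If $\eta\ge(1+\delta)N/2$, a given vertex lies on the side of its own terminal in every minimum cut.*

PROOF (THEOREM 10).

**(ordered)** We construct a local start with $\tau=\delta/2$. Let $\ell$ be the least power of two above $(4NR/\delta)^{a+4}$. Let $\varphi(x)$ be the average of $h$ over $x$ and its $N$ neighbours. The function
$$g_1(x,y)=\frac{h(x)-h(y)}{N+1}$$
satisfies $|g_1|\le1-\delta$ and $\operatorname{div}g_1=h-\varphi$.

Each value of $[\varphi]_m$ is a convex combination of fields with weights at most $\max(R,m)^{-3}$. By Hoeffding's inequality,
$$|[\varphi]_m|\le\eta R^{1/4}\max(R,m)^{-3/2}\tag{7}$$
fails on a given block with probability at most $2\exp(-\sqrt R/2)$. On a $0$-cell in which (7) holds for all blocks, (2) gives
$$|F_{<\ell}\varphi|\le C_d\eta R^{-1/4},\qquad|[\varphi]_\ell|\le\ell^{-5/4}.$$

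The endpoints of a unit edge have at least $N/2$ common neighbours. Spread the value of $F_{<\ell}\varphi$ on each unit edge evenly over the corresponding paths of length two, and call the result $g_2$. This preserves the divergence. Each edge receives contributions from at most $4d$ unit edges. So $|g_2|\le C_dR^{-1/4}\le\delta/2$ on an edge whenever (7) holds throughout the cells of its endpoints.

Let $g$ be $g_1+g_2$ truncated to $[-1+\tau,1-\tau]$. It is odd, has dependence radius at most $3\ell$, and is computed with $O(n)$ operations. Suppose (7) holds for all blocks of scale at most $\ell$ in the window of the cell of $x$. Then no edge at $x$ is truncated, and $h(x)-\operatorname{div}g(x)=[\varphi]_\ell(x)$. Thus (3) fails with probability at most $C_d\ell^d\exp(-\sqrt R/2)$. As $\ell$ is polynomial in $R$, this is below $\ell^{-a}$ for large $R$. Theorem 4 and Corollary 8 apply.

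**(disordered)** Here local augmentation suffices. Call a vertex *exceptional* if more than $(1+\delta/2)N/2$ of its neighbours have the opposite sign. This has probability at most $e^{-\delta^2N/8}$. Start by sending one unit along every edge from a non-exceptional source vertex to a non-exceptional sink vertex. This flow is feasible. It leaves terminal capacity at least $\delta N/4$ unused at every non-exceptional vertex.

Call a vertex *active* if it is exceptional or its terminal arc is saturated. A *group* is a component of the graph formed by the edges with an active endpoint. Whenever a group is new or has grown, augment the flow maximally, using only the edges of the group and the forward terminal arcs of its vertices. Flow on terminal arcs never decreases. So groups only grow and merge, and the process stops.

The final flow is maximum. Otherwise take a shortest augmenting path $s,x_1,\dots,x_k,t$. The vertices $x_2,\dots,x_{k-1}$ have saturated terminal arcs, so for $k\ge3$ the path lies in one group. The same holds for $k=2$, because an edge from an inactive source vertex to an inactive sink vertex is still saturated. This contradicts the stopping rule.

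Consider a final group with $X\ge1$ exceptional vertices. Initially, only edges at exceptional vertices had spare capacity from source vertices to sink vertices. Hence the flow value added in the group is at most $NX$. This saturates at most $8X/\delta$ terminal arcs of non-exceptional vertices. The group therefore has at most $9(N+1)X/\delta$ vertices.

Choose a maximal set of its exceptional vertices at mutual distances greater than $2R$, and let $j$ be its size. Then $X\le(4R+1)^dj$. A walk around a spanning tree of the group visits these $j$ vertices and has length at most $(N/\delta)^{C_d}j$. Starting from a given vertex $x$, there are thus at most $(N/\delta)^{C_dj}$ possible lists of their positions. The vertices of a list are exceptional independently. So $x$ lies in a group with parameter $j$ with probability at most
$$\big((N/\delta)^{C_d}e^{-\delta^2N/8}\big)^j\le(\delta/2)^j$$
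for large $R$. The total work spent on a final group is polynomial in its size, so the expected work is $O(n)$.

Finally, $x$ lies in no group with probability at least $1-\delta$. Its terminal arc is then unsaturated, which fixes its side in every minimum cut. □

## 6. Conclusion

We showed that long-range order does not prevent maximum flows from being computed in expected linear time. Once unusable terminal capacity has been removed on all scales, the long-range part of the flow is given by an explicit formula, and what remains splits into small separate problems. In dimension $d\ge3$, this gives the optimal order of running time for sufficiently weak symmetric fields on the nearest-neighbour grid. Together with local augmentation in the disordered phase, it does so for two-valued fields on periodic grids with wide neighbourhoods, outside a narrow critical window.

Our criterion requires spare capacity on nearly every edge. It does not apply when a substantial fraction of the vertices is cut off from the ordered bulk, as is expected for Gaussian fields near the transition. Whether expected linear time is possible for every disorder strength on the three-dimensional nearest-neighbour grid remains open.
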